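# Smoothing-Spline Inference for Right-Censored Data as the Penalty Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study asks what becomes of the smoothing-spline estimator of a log-hazard function when its penalty is removed. The penalized likelihood is maximized over the whole Sobolev space of integer order $m$, on an interval at whose right end some subjects remain at risk. For a fixed sample with at least $m/2$ distinct event times, all interior, the fitted cumulative hazard converges to a step function that is neither the Nelson–Aalen nor the Kaplan–Meier estimator. Each jump is the number of events divided by a mean of the risk-set sizes before and after them. This mean is geometric for $m=1$, is given by a fourth-order differential equation for $m=2$, and is given by one Gaussian formula for all $m\ge3$. For $m=2$, the usual AIC tends to $-\infty$ in this limit. We then show, under independent censoring and for a true log-hazard in the Sobolev space, that inference on the survival function needs no lower bound on the bandwidth $h$. If $nh_n^{2m+1}=O(1)$, then uniformly over $0<h\le h_n$ the fitted survival curve is asymptotically equivalent to the Kaplan–Meier curve, and the penalized likelihood ratio statistic for a survival probability is asymptotically $\chi_1^2$. The condition on $h_n$ is necessary for this equivalence to hold for every such log-hazard.

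*Key words and phrases:* Expectile; Kaplan–Meier estimator; Likelihood ratio test; Penalized likelihood; Smoothing splines; Undersmoothing.

## 1. Introduction

Right-censored lifetimes are commonly summarized in two ways. The Nelson–Aalen estimator and the estimator of Kaplan and Meier (1958) are step functions. They need no tuning and estimate survival probabilities efficiently; see Andersen *et al.* (1993). Penalized likelihood gives a smooth hazard curve, at the price of a smoothing parameter $\lambda$; see Anderson and Senthilselvan (1980) and O'Sullivan (1988). For its convergence rates, see Cox and O'Sullivan (1990) and Huang and Su (2021).

Hao, Lin, and Zhao (2020) developed inference for the penalized log-hazard estimator, building on Shang and Cheng (2013). With $h=\lambda^{1/(2m)}$, their normal limit assumes $nh^3\to\infty$, and their local likelihood ratio test (LRT) assumes $nh^4\to\infty$. They close by suggesting an extension to the survival function. Since that function can be estimated with no smoothing, the suggestion raises a question. *Which survival curve does the smoothing spline produce as $\lambda\to0$, and is inference from it valid all the way down?*

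An unpenalized likelihood is known to favor spikes at the observations; see Good and Gaskins (1971) and Silverman (1982). Among discrete hazards, the present likelihood is maximized by the Nelson–Aalen estimator (Johansen, 1983), so one might expect that estimator to be the limit. However, the risk set drops at each event time, and the spike straddles the drop. Its mass therefore depends on its shape, which the penalty determines however small $\lambda$ is.

Plug-in estimators have a large literature; see Bickel and Ritov (2003). Kernel estimators are linear in the empirical measure, which makes very small bandwidths tractable (Giné and Nickl, 2008). Eggermont and LaRiccia (1999) compared Good's root-density estimator pointwise with a kernel estimator. For likelihood estimators with smoothness penalties or constraints, the efficiency results of Shen (1997), Nickl (2007), and Hou *et al.* (2026) proceed from consistency of the fitted curve. They do not cover a fit that has broken into spikes. We know of no earlier identification of the limit above, and of no efficiency theorem for the log-hazard spline without a lower bound on $\lambda$. We provide both.

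Section 2 gives the notation, the conditions, and the means that appear in the limit. Section 3 identifies the limit for a fixed sample. Section 4 compares the spline with the Nelson–Aalen estimator for all small $\lambda$ at once, and Section 5 treats the LRT. Section 6 concludes. The proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1 Notation and Methodology

For a survival time $T$ and a censoring time $T_c$, put $Y=\min(T,T_c)$ and $\Delta=1\{T\le T_c\}$. The data are $(Y_i,\Delta_i)$, $i=1,\dots,n$, and the study interval is $\mathbb I=[0,1]$. Write
$$S_n(t)=\frac1n\sum_{i=1}^n1\{Y_i\ge t\},\qquad S(t)=P(Y\ge t),\qquad N_n=\frac1n\sum_{i:\,Y_i\le1}\Delta_i\delta_{Y_i}.$$

Let $m\ge1$ be an integer, and let $\mathcal H^m$ be the Sobolev space of order $m$ on $\mathbb I$, with its usual norm $\|\cdot\|_m$. Put $J(g,f)=\int_{\mathbb I}g^{(m)}f^{(m)}$ and $J(g)=J(g,g)$. The log-likelihood and its penalized version are
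$$l_n(g)=\int g\,dN_n-\int_{\mathbb I}e^{g}S_n\,dt,\qquad l_{n,\lambda}(g)=l_n(g)-\frac\lambda2J(g).$$

Let $\hat g_\lambda$ maximize $l_{n,\lambda}$ over $\mathcal H^m$. Hao, Lin, and Zhao (2020) approximate this maximization with a B-spline basis. We use the whole space, so that $\lambda$ is the only source of regularization. Throughout, $h=\lambda^{1/(2m)}$. Define
$$\hat\Lambda_\lambda(t)=\int_0^te^{\hat g_\lambda(s)}ds,\qquad \Lambda_{NA}(t)=\int_{[0,t]}\frac{dN_n}{S_n},$$
and let $\Lambda_{KM}$ be minus the logarithm of the Kaplan–Meier curve. The fitted survival curve is $\exp(-\hat\Lambda_\lambda)$.

Section 3 uses only the following condition on the sample.

**(C0)** $S_n(1)>0$, and the support of $N_n$ consists of $d\ge m/2$ points $0<t_1<\dots<t_d<1$.

If $d<m/2$, no maximizer exists, because subtracting $\prod_i(t-t_i)^2$ from any $g$ increases $l_{n,\lambda}$. The asymptotic results use two conditions on the model.

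**(C1)** The observations are i.i.d., $T$ and $T_c$ are independent, and $S(1)>0$.

**(C2)** On $\mathbb I$, $T$ has hazard function $e^{g_0}$, with $g_0\in\mathcal H^m$.

Put $\Lambda_0(t)=\int_0^te^{g_0}$, $v(t)=\int_0^te^{g_0}/S$, and $v_n(t)=\int_{[0,t]}S_n^{-2}dN_n$. Under (C1)–(C2), it is classical that
$$\sqrt n(\Lambda_{NA}-\Lambda_0)\xrightarrow{d}\mathbb B\circ v\ \text{ in }D[0,1],\qquad\|v_n-v\|_\infty=o_p(1),\tag{2.1}$$
where $\mathbb B$ is a Brownian motion; see Andersen *et al.* (1993, Section IV.1).

### 2.2 Effective Risk Sets

For $a>b>0$, let $r(x)=a$ for $x\le0$ and $r(x)=b$ for $x>0$. We define a mean $\rho_m(a,b)$ in three cases.

For $m=1$, put $\rho_1(a,b)=\sqrt{ab}$.

For $m=2$, put $\rho_2(a,b)=1/\int_{\mathbb R}e^\psi$, where $\psi$ solves, in the sense of distributions,
$$\psi^{(4)}+re^\psi=\delta_0,\qquad\psi''\in L_2(\mathbb R),\qquad e^\psi\in L_1(\mathbb R).\tag{2.2}$$

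For $m\ge3$, let $Z$ be standard normal with distribution function $\Phi$, and put
$$\rho_m(a,b)=a\Phi(z)+b\Phi(-z),\qquad\text{where}\quad aE(z-Z)_+=bE(Z-z)_+.\tag{2.3}$$
Here $z$ is the normal expectile of level $b/(a+b)$ (Newey and Powell, 1987). This definition is the same for every $m\ge3$.

**Proposition 1.** *The solutions $\psi$ of (2.2) and $z$ of (2.3) exist and are unique. Each $\rho_m$ is homogeneous of degree one, and*
$$\frac{2ab}{a+b}<\rho_m(a,b)\le\sqrt{ab},$$
*with equality only for $m=1$.*

## 3. The Zero-Smoothing Limit

In this section, the sample is fixed. Put $w_i=N_n\{t_i\}$, $a_i=S_n(t_i)$, and $b_i=S_n(t_i+)$.

**Theorem 1.** *(Zero-Smoothing Limit). Under (C0), as $\lambda\to0$, the measure $e^{\hat g_\lambda(t)}dt$ converges weakly to the measure with distribution function*
$$\hat\Lambda_{0+}(t)=\sum_{t_i\le t}\frac{w_i}{\rho_m(a_i,b_i)}.$$

**Remark 1.** The proof also describes the spikes. Their width is of order $\lambda$ for $m=1$, $\lambda^{1/3}$ for $m=2$, and $\lambda^{1/4}$ for every $m\ge3$. The limiting profiles have tails of order $x^{-2}$ for $m=1$, have exponential tails for $m=2$, and are Gaussian for $m\ge3$. The dependence on $m$ stops at three, because the logarithm of a Gaussian curve is then unpenalized.

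**Corollary 1.** *Assume (C0), and suppose no other observation is tied with an event. Let $R_i=nS_n(t_i)$. Then the jump of $\hat\Lambda_{0+}$ at $t_i$ is $1/\rho_m(R_i,R_i-1)$, and for $t_1\le t\le1$,*
$$0<\hat\Lambda_{0+}(t)-\Lambda_{KM}(t)<\frac16\sum_{t_i\le t}\frac1{(R_i-1)^3},\qquad\hat\Lambda_{0+}(t)-\Lambda_{NA}(t)>\frac12\sum_{t_i\le t}\frac1{R_i^2}.$$

**Remark 2.** From the first event on, the limiting survival curve thus lies strictly below the Kaplan–Meier curve. Under (C1)–(C2), $\hat\Lambda_{0+}$ is within $O(n^{-2})$ of $\Lambda_{KM}$, whereas its distance from $\Lambda_{NA}$ is of order $n^{-1}$. For a numerical example, take $R_i=2$. The jump is $0.500$ for Nelson–Aalen, $0.693$ for Kaplan–Meier, $0.707$ for $m=1$, and $0.719$ for $m\ge3$.

The limit also bears on the choice of $\lambda$. Hao, Lin, and Zhao (2020) take $m=2$ and use the AIC of O'Sullivan (1988). Its trace term can be written without a basis, which gives
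$$AIC(\lambda)=-l_n(\hat g_\lambda)+\frac1n\int_{\mathbb I}\hat K_\lambda(t,t)e^{\hat g_\lambda(t)}S_n(t)\,dt.$$
Here $\hat K_\lambda$ is the reproducing kernel of $\mathcal H^2$ for the squared norm $\int f^2e^{\hat g_\lambda}S_n+\lambda J(f)$.

**Theorem 2.** *(Divergence of the AIC). Under (C0) with $m=2$, as $\lambda\to0$,*
$$AIC(\lambda)=-\tfrac13N_n(\mathbb I)\log(1/\lambda)+O(1).$$

Because $l_n(\hat g_\lambda)$ is nonincreasing in $\lambda$, the AIC is bounded below when $\lambda$ is bounded away from zero. Hence, on the whole space, every minimizing sequence for the AIC leads to the estimator of Theorem 1.

## 4. Uniform Comparison with the Nelson–Aalen Estimator

We now let $n$ grow, and cover the entire range between spikes and smooth fits. The main tool is a deterministic inequality. For a weight $W$ and a finite measure $N$ on $\mathbb I$, let $\hat g$ maximize
$$F(g)=\int g\,dN-\int_{\mathbb I}We^g\,dt-\frac\lambda2J(g)\tag{4.1}$$
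over $\mathcal H^m$. Put $d\mu=We^{\hat g}dt$ and $D(t)=(\mu-N)([0,t])$. Given $g_0\in\mathcal H^m$, put $dM=dN-We^{g_0}dt$ and
$$\varpi(h)=\sup_{|I|\le h}|M(I)|,\qquad\omega(h)=\sup_{|I|\le h}\|g_0^{(m)}\|_{L_2(I)},$$
where $I$ runs over subintervals of $\mathbb I$. Note that $\omega(h)\to0$ as $h\to0$.

**Proposition 2.** *For each $\kappa\in(0,1]$, there are $C,h_0>0$, depending only on $m$ and $\kappa$, with the following property. Suppose that $0<h,\ell\le h_0$, that $\kappa\le W\le1/\kappa$, and that*
$$\kappa|I|\le N(I)\le|I|/\kappa\quad\text{whenever }|I|\ge\ell.\tag{4.2}$$
*Then $\hat g$ exists and is unique, and:*

*(a) $\|D\|_\infty\le C(h+\ell)$;*

*(b) if $h\ge\ell$ and $\|g_0\|_\infty\le1/\kappa$, then $\|D\|_\infty+h\|\hat g-g_0\|_\infty\le C\{\varpi(h)+h^{m+1/2}\omega(h)\}$.*

Part (a) involves no true function and no linearization, so it applies to fits that consist of spikes.

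**Theorem 3.** *(Uniform Comparison). Under (C1)–(C2), there are constants $C,h_0>0$ such that, almost surely for all large $n$, the bound*
$$\|\hat\Lambda_\lambda-\Lambda_{NA}\|_\infty\le C\Big\{\frac{\log n}n+\Big(\frac{h\log n}n\Big)^{1/2}+h^{m+1/2}\omega(h)\Big\}$$
*holds simultaneously for all $0<h\le h_0$.*

This is a counterpart for roughness penalties of the theorems of Kiefer and Wolfowitz (1976) and Dümbgen and Rufibach (2009) for shape constraints.

**Theorem 4.** *(Range of Efficiency). Assume (C1), and let $h_n\to0$ be a positive sequence.*

*(i) If $nh_n^{2m+1}=O(1)$, then for every $g_0\in\mathcal H^m$,*
$$\sqrt n\sup_{0<h\le h_n}\|\hat\Lambda_\lambda-\Lambda_{NA}\|_\infty\to0\quad\text{almost surely}.$$

*(ii) Otherwise, there is a $g_0\in\mathcal H^m$ such that, with $h=h_n$, $\sqrt n\|\hat\Lambda_\lambda-\Lambda_0\|_\infty\to\infty$ in probability along a subsequence.*

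**Remark 3.** Since $\|\Lambda_{KM}-\Lambda_{NA}\|_\infty=O(n^{-1})$, part (i) makes $\exp(-\hat\Lambda_\lambda)$ asymptotically equivalent to the Kaplan–Meier curve for any data-dependent bandwidth in $(0,h_n]$. This range includes the order $n^{-1/(2m+1)}$, which is optimal for estimating $g_0$.

## 5. The LRT

To test $H_0:P(T>t)=p$, define
$$\mathrm{LRT}_{n,\lambda}(t,p)=\sup\Big\{l_{n,\lambda}(g):g\in\mathcal H^m,\ \int_0^te^g=-\log p\Big\}-l_{n,\lambda}(\hat g_\lambda).$$

**Theorem 5.** *(LRT for a Survival Probability). Assume (C1)–(C2) and $nh_n^{2m+1}=O(1)$. Fix $\tau_0\in(0,1]$, and put $p_t=e^{-\Lambda_0(t)}$. Then*
$$\sup_{0<h\le h_n}\ \sup_{\tau_0\le t\le1}\Big|-2n\,\mathrm{LRT}_{n,\lambda}(t,p_t)-\frac{n\{\Lambda_{NA}(t)-\Lambda_0(t)\}^2}{v_n(t)}\Big|=o_p(1).$$
*In particular, $-2n\,\mathrm{LRT}_{n,\lambda}(t,p_t)\xrightarrow{d}\chi_1^2$ for each $t\in(0,1]$ and any data-dependent bandwidth in $(0,h_n]$.*

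**Remark 4.** The limit has no scale factor, unlike that of the local LRT for $g_0(t)$ in Hao, Lin, and Zhao (2020). It is the limit known for the unsmoothed likelihood ratio; see Thomas and Grunkemeier (1975) and Murphy (1995), whose Lagrange multiplier device we use. By (2.1), the supremum of the statistic over $[\tau_0,1]$ converges in distribution to that of $\mathbb B\{v(t)\}^2/v(t)$, which gives simultaneous bands.

## 6. Conclusion

A vanishing roughness penalty leaves a trace in the fitted survival curve, because it decides how each spike is divided between two risk sets. The resulting estimator is very close to the Kaplan–Meier estimator. First-order inference on the survival function is the same for all bandwidths between zero and the rate-optimal order.

Our results require a nonempty risk set at the end of the interval, and the asymptotic ones require $S(1)>0$. We do not treat an exhausted risk set, and we do not claim that the logarithmic factors in Theorem 3 are optimal.

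## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\lambda$. Any maximizer of (4.1) satisfies
$$\lambda J(\hat g,f)=\int f\,d(N-\mu),\qquad f\in\mathcal H^m.\tag{A.1}$$
Taking $f=1$ gives $\mu(\mathbb I)=N(\mathbb I)$.

### A.1 An a priori bound

The first lemma is a quantitative existence result; compare Silverman (1982).

**Lemma A1.** *Let $\kappa\le W\le1/\kappa$, $N(\mathbb I)\le C_0$, and $\alpha>0$. Suppose that, for all $g\in\mathcal H^m$ and all $t$ in the support of $N$,*
$$\|g\|_m\le C_0\Big\{J(g)^{1/2}+\int g^+dt+\int g^-dN\Big\},\tag{A.2}$$
$$g(t)\le\log\int e^g+\alpha^{-1}\log(1+\|g\|_m)+C_0.\tag{A.3}$$
*For $\lambda\le1$, put $\sigma=\lambda^{1/(2\alpha)}$ and $\mathcal E(g)=\int e^g+\int g^-dN+\lambda J(g)$. Then $F$ has a unique maximizer. Moreover, for all such $g$ and $t$,*
$$g^+(t)\le\log(1/\sigma)+C\log\{2+\mathcal E(g)\},\qquad F(g)\le N(\mathbb I)\log(1/\sigma)+C-c\,\mathcal E(g),\tag{A.4}$$
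*with constants depending only on $\kappa,\alpha,C_0$.*

*Proof.* By (A.2), $1+\|g\|_m\le C\lambda^{-1/2}\{1+\mathcal E(g)\}$. Substitution in (A.3) gives the first bound. The second follows, because $F(g)\le\int g^+dN-\kappa\mathcal E(g)/2$. The superlevel sets of $F$ are therefore bounded in $\mathcal H^m$. Finally, $F$ is weakly upper semicontinuous and strictly concave. ∎

Condition (A.3) always holds with $\alpha=1/2$. Indeed, the average of $g$ over an interval of length $\delta$ containing $t$ is at least $g(t)-C\delta^{\alpha}\|g\|_m$. Apply Jensen's inequality, and take $\delta=c(1+\|g\|_m)^{-1/\alpha}$.

If the support of $N$ is a finite subset of $(0,1)$, the interval can be centered at $t$. The linear Taylor term then cancels. Since $g'$ is $1/2$-Hölder for $m=2$ and $g''$ is bounded for $m\ge3$, (A.3) then holds with $\alpha=\min(m-1/2,2)$.

### A.2 The spike profiles

**Lemma A2.** *Let $N=\sum_{i=1}^dw_i\delta_{t_i}$, with $w_i>0$, distinct $t_i\in(0,1)$, and $2d\ge m$. Let $W$ be a positive step function. Put $r_i=W(t_i-)$ on $(-\infty,0]$ and $r_i=W(t_i+)$ on $(0,\infty)$. Let $\alpha=\min(m-1/2,2)$, $\sigma=\lambda^{1/(2\alpha)}$, and*
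$$\psi_{i,\lambda}(x)=\hat g(t_i+\sigma x)+\log\sigma.$$
*As $\lambda\to0$, $\lambda J(\hat g)=O(1)$ and $F(\hat g)=N(\mathbb I)\log(1/\sigma)+O(1)$. Every sequence $\lambda\to0$ has a subsequence along which each $\psi_{i,\lambda}$ converges locally uniformly, together with its first derivative if $m\ge2$. Each limit $\psi_i$ satisfies $e^{\psi_i}\in L_1(\mathbb R)$, and:*

*(a) if $m\le2$, then $\psi_i^{(m)}\in L_2(\mathbb R)$ and $(-1)^m\psi_i^{(2m)}+r_ie^{\psi_i}=w_i\delta_0$;*

*(b) if $m\ge3$, then $\psi_i$ is a strictly concave quadratic, $\int r_ie^{\psi_i}=w_i$, and $\int xr_ie^{\psi_i}=0$.*

*Proof. Step 1: bounds.* Suppose (A.2) fails for every $C_0$. By compact embedding, there is then a nonzero polynomial of degree less than $m$ that is nonpositive on $\mathbb I$ and vanishes at every $t_i$. It has $d$ double zeros, which contradicts $2d\ge m$. Thus Lemma A1 applies.

Let $\Pi(t)=\prod_i(t-t_i)$, so that $|\Pi(t)|$ is comparable to the distance from $t$ to the nearest $t_i$. Define
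$$g_\sigma=\begin{cases}\log(1/\sigma)-\log(1+\Pi^2/\sigma^2),&m\le2,\\ \log(1/\sigma)-\Pi^2/\sigma^2,&m\ge3.\end{cases}$$
Then $\int e^{g_\sigma}\le C$. Differentiation shows that $J(g_\sigma)$ is $O(\sigma^{-1})$ for $m=1$, $O(\sigma^{-3})$ for $m=2$, and $O(\sigma^{-4})$ for $m\ge3$. In each case $\lambda J(g_\sigma)\le C$, and so $F(\hat g)\ge N(\mathbb I)\log(1/\sigma)-C$.

Now (A.4) gives the stated expansion of $F(\hat g)$, together with $\mathcal E(\hat g)\le C$ and $\hat g(t_i)\le\log(1/\sigma)+C$. Using $\sum_iw_i\hat g(t_i)\ge F(\hat g)$ and (A.2), we obtain
$$|\psi_{i,\lambda}(0)|\le C,\qquad\int e^{\psi_{i,\lambda}}\le C,\qquad\|\hat g\|_m\le C\sigma^{-\alpha}.\tag{A.5}$$

*Step 2: compactness.* For $m\le2$, (A.5) gives $\|\psi_{i,\lambda}^{(m)}\|_{L_2}\le C$. For $m\ge3$, it gives
$$\|\psi_{i,\lambda}''\|_\infty=\sigma^2\|\hat g''\|_\infty\le C,\qquad\|\psi_{i,\lambda}'''\|_{L_2}^2=\sigma^5\|\hat g'''\|_{L_2}^2\le C\sigma.$$
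For $m\ge2$, it follows that $\psi_{i,\lambda}(x)=x\psi_{i,\lambda}'(0)+O(1)$ on $[-1,1]$. The integral bound in (A.5) then forces $\psi_{i,\lambda}'(0)=O(1)$. The Arzelà–Ascoli theorem gives the subsequence, and Fatou's lemma gives $e^{\psi_i}\in L_1$.

*Step 3: the limit for $m\le2$.* Apply (A.1) to $f\{(t-t_i)/\sigma\}$, with $f\in C_c^\infty(\mathbb R)$. Because $\lambda\sigma^{1-2m}=1$, for small $\lambda$ we have
$$\int\psi_{i,\lambda}^{(m)}f^{(m)}=w_if(0)-\int fr_ie^{\psi_{i,\lambda}}.$$
Passing to the limit proves (a).

*Step 4: the limit for $m\ge3$.* By Step 2, $\psi_i'''=0$. Integrability of $e^{\psi_i}$ makes $\psi_i$ a strictly concave quadratic. Let $\chi_i\ge0$ be a fixed smooth function that equals one near $t_i$ and zero near the other atoms. For each fixed $f$, the left side of (A.1) is $O(\lambda^{1/2})=O(\sigma^2)$. Taking $f=(t-t_i)^k\chi_i$ for $k=0,1,2$ gives
$$\int\chi_i\,d\mu=w_i+O(\sigma^2),\qquad\int\frac{t-t_i}\sigma\chi_i\,d\mu=O(\sigma),\qquad\int\Big(\frac{t-t_i}\sigma\Big)^2\chi_i\,d\mu=O(1).$$
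The third relation supplies the uniform integrability needed to pass to the limit in the first two. This proves (b). ∎

### A.3 Proof of Proposition 1

In each case we find $p,q>0$ such that
$$\frac1{\rho_m(a,b)}=\frac{p/a+q/b}{p+q}.\tag{A.6}$$
The right side is strictly decreasing in $p/q$. It equals $(a+b)/(2ab)$ when $p/q=1$, and $1/\sqrt{ab}$ when $p/q=\sqrt{a/b}$. The case $m=1$ is immediate. For $m\ge2$, the inequalities follow once we show that
$$p>q,\qquad p^2/a<q^2/b.\tag{A.7}$$

*The case $m\ge3$.* The function $aE(z-Z)_+-bE(Z-z)_+$ increases strictly from $-\infty$ to $\infty$, and is positive at zero. It therefore has a unique root, and this root is negative. Homogeneity is clear, and (A.6) holds with $p=a\Phi(z)$ and $q=b\Phi(-z)$.

Let $\nu(x)=\Phi'(x)/\Phi(-x)$. Sampford (1953) proved that $0<\nu'<1$ and $\nu''>0$ on $\mathbb R$. We have
$$E(Z-x)_+=\Phi(-x)\{\nu(x)-x\}=\Phi(-x)^2\nu'(x)/\Phi'(x).$$
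The equation for $z$ can thus be written in the two forms
$$p\{\nu(-z)+z\}=q\{\nu(z)-z\},\qquad p^2\nu'(-z)/a=q^2\nu'(z)/b.$$
Since $z<-z$, Sampford's inequalities give (A.7).

*The case $m=2$: existence and uniqueness.* Existence follows from Lemma A2(a), with $N=\delta_{1/2}$ and $W=r(\cdot-1/2)$.

Let $\psi$ be any solution. On $(0,\infty)$, $\psi^{(4)}$ is integrable, so $\psi'''$ has a limit at infinity. This limit is zero because $\psi''\in L_2$. Hence $\psi'''(x)=b\int_x^\infty e^\psi>0$, and $\psi''$ increases to zero. The same reasoning applies to $\psi(-x)$.

Thus $\psi$ is strictly concave. Consequently $e^\psi$, $\psi'''$, and $\psi''$ decay exponentially, and $\psi$ has a linear asymptote at each end. For two solutions $\psi$ and $\tilde\psi$, we may therefore integrate by parts to obtain
$$\int(\psi''-\tilde\psi'')^2+\int r(\psi-\tilde\psi)(e^\psi-e^{\tilde\psi})=0.$$
This proves uniqueness. Homogeneity follows by adding a constant to $\psi$.

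Put $p=a\int_{-\infty}^0e^\psi$ and $q=b\int_0^\infty e^\psi$. The jump of $\psi'''$ at zero gives $p+q=1$, so (A.6) holds.

*The case $m=2$: inequalities.* On $[0,\infty)$, both $U_+(x)=\psi(x)+\log b$ and $U_-(x)=\psi(-x)+\log a$ solve $U^{(4)}=-e^U$. For either one, put
$$\theta=-U''>0,\qquad\xi=U'''>0,\qquad\zeta=e^U/\theta^2,\qquad y=\xi^2/\theta^3.$$
The quantity $\xi U'-\theta^2/2+e^U$ has derivative zero and vanishes at infinity, so it is zero. Let a dot denote $(\xi/\theta^2)\,d/dx$, and put $\beta=y-\zeta$. Using this identity to eliminate $U'$, we find
$$\dot\zeta/\zeta=\tfrac12-\zeta+2y,\qquad\dot y/y=3y-2\zeta,$$
$$\{\log(y/\zeta)\}^{\displaystyle\cdot}=\beta-\tfrac12,\qquad\dot\beta=\beta(3\beta+2\zeta)-\zeta/2.$$

If $-k<0$ is the limiting slope of $U$, then $\xi\sim e^U/k$ and $\theta\sim e^U/k^2$. Hence $y/\zeta\to1$ at infinity.

Suppose $\beta\ge1/2$ at some point. Since $\dot\beta>0$ whenever $\beta\ge1/2$, this persists. Then $y/\zeta$ is nondecreasing from a value above one, which is a contradiction. So $\beta<1/2$ throughout, and $y/\zeta$ decreases strictly to one. In particular $y>\zeta$, and so both $\zeta$ and $y$ increase strictly.

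We next show that $U_+$ and $U_-$ trace parts of the same curve in the $(\zeta,y)$-plane. The equation and the pair $(\zeta,y)$ are invariant under $U\mapsto U(kx+c)+4\log k$, for $k>0$ and $c\in\mathbb R$. After such a change, each solution is defined on a half-line and satisfies $V(x):=U(x)+x\to0$. Then
$$V(x)=-\int_x^\infty\frac{(s-x)^3}6e^{-s+V(s)}ds\le0.$$
Two such functions satisfy $\sup_{s\ge x}|V_1-V_2|\le e^{-x}\sup_{s\ge x}|V_1-V_2|$. They agree for large $x$, and hence on their common domain, by uniqueness for the initial value problem.

At $x=0$, the original functions $U_\pm$ have the same value $\theta=-\psi''(0)$. Therefore $\zeta_-/\zeta_+=a/b>1$ there. By the monotonicity just proved, $y_->y_+$ and $y_-/\zeta_-<y_+/\zeta_+$. Since $\xi_-(0)=p$ and $\xi_+(0)=q$, these are the two inequalities in (A.7). ∎

### A.4 Proofs for Section 3

*Proof of Theorem 1.* Apply Lemma A2 with $W=S_n$ and $N=N_n$. We claim that every subsequential limit satisfies
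$$\int r_ie^{\psi_i}=w_i,\qquad\int e^{\psi_i}=w_i/\rho_m(a_i,b_i).\tag{A.8}$$
We omit the index $i$ while proving this.

For $m=1$, put $p=a\int_{-\infty}^0e^\psi$ and $q=b\int_0^\infty e^\psi$. Because $\psi'\in L_2$, we have $\psi'(x)=-b\int_x^\infty e^\psi$ for $x>0$, and $\psi'(x)=a\int_{-\infty}^xe^\psi$ for $x<0$. The jump at zero gives $p+q=w$. On each half-line, $\psi'^2/2-re^\psi$ is constant and tends to zero. Hence $p^2/a=2e^{\psi(0)}=q^2/b$, and $\int e^\psi=p/a+q/b=w/\sqrt{ab}$.

For $m=2$, put $k=w^{-1/3}$. Then $\psi(kx)+4\log k$ solves (2.2), and (A.8) follows by a change of variable.

For $m\ge3$, we can write $e^{\psi(x)}=A\tau^{-1}\Phi'(z+x/\tau)$, with $A,\tau>0$. The condition $\int xre^\psi=0$ is the equation for $z$ in (2.3). The condition $\int re^\psi=w$ then reads $A\rho_m(a,b)=w$. This proves (A.8).

The total mass of $\mu$ is $\sum_iw_i$. By the first identity in (A.8), its mass outside $\bigcup_i[t_i-L\sigma,t_i+L\sigma]$ tends to zero, when $\lambda\to0$ along the subsequence and then $L\to\infty$. The same holds for $e^{\hat g}dt$, because $S_n\ge S_n(1)>0$. The second identity now gives the asserted weak limit, which does not depend on the subsequence. ∎

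*Proof of Corollary 1.* The formula for the jump follows from homogeneity. The Kaplan–Meier jump at an event with $R$ subjects at risk is $j=\int_{R-1}^Rdx/x$. The Cauchy–Schwarz inequality, Proposition 1, and the error bound for the trapezoidal rule give
$$j<\frac1{\sqrt{R(R-1)}}\le\frac1{\rho_m(R,R-1)}<\frac12\Big(\frac1R+\frac1{R-1}\Big)\le j+\frac1{6(R-1)^3}.$$
Also, $j>1/R+1/(2R^2)$. Sum over the events. ∎

*Proof of Theorem 2.* Here $\sigma=\lambda^{1/3}$, and Lemma A2 gives $l_n(\hat g_\lambda)=N_n(\mathbb I)\log(1/\sigma)+O(1)$. It remains to bound the trace term.

Put $G(x)=\hat g_\lambda(\sigma x)+\log\sigma$, $x_i=t_i/\sigma$, and $\varrho(x)=\min_i|x-x_i|$. We first show that, for small $\lambda$,
$$G(x)\le C-c\varrho(x).\tag{A.9}$$
The profiles $\psi_i$ are unique, so the convergence in Lemma A2 holds along the whole family. They are also concave, with $e^{\psi_i}$ integrable. Hence, for some fixed $L\ge1$ and all small $\lambda$, we have $|G|\le C$ on $[x_i-L,x_i+L]$, $G'(x_i-L)\ge c$, and $G'(x_i+L)\le-c$.

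On $[x_i+L,x_{i+1}-L]$, we have $G^{(4)}\le0$. By the Hermite remainder formula, $G$ lies below the cubic that matches its values and slopes at the endpoints. Let this interval have length $l$, and let $s$ be the distance from its left end. The cubic is at most
$$C-cs(1-s/l)^2-c(l-s)(s/l)^2=C-cs(l-s)/l.$$
This proves (A.9) between events.

Next, (A.1) gives $\lambda\hat g_\lambda''(t)=\int(t-s)_+\,d(N_n-\mu)(s)$. So $\hat g_\lambda$ is concave on $[0,t_1]$, and by symmetry on $[t_d,1]$. The tangents at $x_1-L$ and $x_d+L$ give (A.9) on the two remaining pieces.

Now suppose $\int f^2d\mu+\lambda J(f)\le1$, and put $\tilde f(x)=f(\sigma x)$. Then $\int(\tilde f'')^2\le1$ and $\int_{x_i-1}^{x_i+1}\tilde f^2\le C$. Taylor's formula gives $\tilde f(x)^2\le C\{1+\varrho(x)^3\}$. The supremum of $\tilde f(x)^2$ over such $f$ is $\hat K_\lambda(\sigma x,\sigma x)$. Hence
$$0\le\int\hat K_\lambda(t,t)\,d\mu(t)\le C\int\{1+\varrho(x)^3\}e^{-c\varrho(x)}dx\le C.\qquad∎$$

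### A.5 Proof of Proposition 2

In this subsection, constants depend only on $m$ and $\kappa$. We use the following consequence of Taylor's formula and Lagrange interpolation. Let $P$ be an interval whose length lies between fixed positive constants. If $|f|\le A$ at $m$ points of $P$ that are separated by a fixed distance, then
$$\|f\|_{H^m(P)}\le C\{A+\|f^{(m)}\|_{L_2(P)}\}.\tag{A.10}$$

*Step 1: a crude bound.* Choose $m$ intervals of length $1/(2m)$ in $\mathbb I$, separated by gaps of that length. By (4.2), each has $N$-mass at least $c$. For any $g$, each therefore contains a point where $g\ge-C\int g^-dN$, and a point where $g\le C\int g^+dt$. The intermediate value theorem and (A.10) give (A.2).

Thus Lemma A1 applies with $\alpha=1/2$. Since $F(\hat g)\ge F(0)\ge-1/\kappa$,
$$\lambda J(\hat g)\le C\log(2/\lambda).\tag{A.11}$$

Extend $D$ by zero outside $\mathbb I$, recalling that $D(1)=0$. Fix a smooth probability density $\chi$ with compact support in $(0,1)$, and put $\bar D_\delta(t)=\int D(t+\delta x)\chi(x)dx$. Let $f$ be an antiderivative of $\delta^{-1}\chi\{(\cdot-t)/\delta\}$. Integration by parts and (A.1) give $\bar D_\delta(t)=\lambda J(\hat g,f)$. Hence
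$$\|\bar D_\delta\|_\infty\le C\lambda\delta^{1/2-m}\sup_{|I|\le\delta}\|\hat g^{(m)}\|_{L_2(I)}.\tag{A.12}$$

For $\ell\le\delta\le1$, positivity of $\mu$ and (4.2) give $D(t')\ge D(t)-\delta/\kappa$ whenever $t\le t'\le t+\delta$. Thus $\bar D_\delta(t-\delta)-\delta/\kappa\le D(t)\le\bar D_\delta(t)+\delta/\kappa$, and
$$\|D\|_\infty\le\delta/\kappa+\|\bar D_\delta\|_\infty.\tag{A.13}$$

Define
$$s=\|D\|_\infty+h+\ell,\qquad B=(s/h)^{2m}\ge1.$$
In (A.11)–(A.13), first fix $\delta$ small, and then take $h_0$ small. This ensures $s\le\kappa/(8m)$.

*Step 2: bounds at the scale $s$.* Let $I$ have length $4s/\kappa$. Then $4s\le N(I)\le Cs$ and $|\mu(I)-N(I)|\le2s$. The average of $e^{\hat g}$ over $I$ thus lies in $[c,C]$, and $I$ contains a point where $|\hat g|\le C$.

Put $G(x)=\hat g(sx)$, and partition $[0,1/s]$ into cells $P$ with lengths between $8m/\kappa$ and $16m/\kappa$. Each cell contains $m$ points, at least $4/\kappa$ apart, where $|G|\le C$. By (A.10), and because $\mu(sP)\le N(sP)+2s$,
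$$\|G\|_{H^m(P)}^2\le C\Big\{1+\int_P(G^{(m)})^2\Big\},\qquad\int_Pe^G\le C.\tag{A.14}$$

Let $\mathcal J=\max_P\int_P(G^{(m)})^2$. On each cell, $G$ is $1/2$-Hölder with constant $C(1+\mathcal J)^{1/2}$. It therefore stays within one of its maximum on an interval of length $c/(1+\mathcal J)$. By (A.14),
$$G\le C+\log(1+\mathcal J).\tag{A.15}$$

*Step 3: a local energy estimate.* We use exponential weights, as in Agmon (1982). Let $\eta(x)=1/\cosh\{(x-x_0)/L\}$, with $L\ge1$. Then $\int\eta\le\pi L$, and $|\eta^{(k)}|\le C\eta/L$ for $1\le k\le m$. The values of $\eta$ on a cell are comparable, uniformly in $L$. With $\|f\|_\eta^2=\sum_{k=0}^m\int(f^{(k)})^2\eta$, Leibniz's rule gives
$$\int f^{(m)}(f\eta)^{(m)}\ge\int(f^{(m)})^2\eta-CL^{-1}\|f\|_\eta^2.\tag{A.16}$$

Apply (A.1) to $(G\eta)(t/s)$, and divide by $s$:
$$B^{-1}\int G^{(m)}(G\eta)^{(m)}=\frac1s\int(G\eta)(t/s)\,dN(t)-\int W(sx)Ge^G\eta\,dx.$$
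By (4.2), (A.15), and $-Ge^G\le1$, the right side is at most $CL\{1+\log(1+\mathcal J)\}$.

By (A.14), $\|G\|_\eta^2\le C\{L+\int(G^{(m)})^2\eta\}$. For a large fixed $L$, (A.16) then shows that the left side is at least $B^{-1}\{\frac12\int(G^{(m)})^2\eta-C\}$. Taking $x_0$ in a cell that attains $\mathcal J$ yields $\mathcal J\le CB\{1+\log(1+\mathcal J)\}$. Therefore
$$\mathcal J\le CB\log(2B).\tag{A.17}$$

*Step 4: proof of (a).* If $\ell>\kappa s/4$, then $s\le C\ell$. Otherwise, take $\delta=\kappa s/4$ in (A.12) and (A.13). By (A.17),
$$\|D\|_\infty\le s/4+CsB^{-1}\mathcal J^{1/2}\le s/4+Cs\{\log(2B)/B\}^{1/2}.$$
Adding $h+\ell$ and dividing by $s$ gives
$$1\le\tfrac12+C\{\log(2B)/B\}^{1/2}+B^{-1/(2m)}.$$
This forces $B\le C$, that is, $s\le Ch$. In both cases $s\le C(h+\ell)$, which proves (a).

*Step 5: proof of (b).* If $h\ge\ell$, then $B\le C$ by Step 4. So (A.14) and (A.17) give $\|\hat g\|_\infty\le C$. With $u=\hat g-g_0$, we can then write $W(e^{\hat g}-e^{g_0})=Vu$, where $c\le V\le C$. Equation (A.1) becomes
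$$\lambda J(u,f)+\int Vuf=\int f\,dM-\lambda J(g_0,f).$$

Put $U(x)=u(hx)$, $G_0(x)=g_0(hx)$, and $\varepsilon=\varpi(h)/h+h^{m-1/2}\omega(h)$. Partition $[0,1/h]$ into cells with lengths in $[1,2]$. Taking $f=(U\eta)(t/h)$ gives
$$\int U^{(m)}(U\eta)^{(m)}+\int V(hx)U^2\eta=\frac1h\int(U\eta)(t/h)\,dM(t)-\int G_0^{(m)}(U\eta)^{(m)}.$$
On each cell, $\|U\|_{H^m(P)}^2\le C\int_P\{U^2+(U^{(m)})^2\}$. By (A.16), the left side is therefore at least $c\|U\|_\eta^2$ for a large fixed $L$.

On the right, a cell contributes at most $C\varepsilon(\max_P\eta)\|U\|_{H^m(P)}$. For the first integral, this follows by integration by parts. For the second, it follows from $\|G_0^{(m)}\|_{L_2(P)}\le2h^{m-1/2}\omega(h)$. By the Cauchy–Schwarz inequality, the sum over cells is at most $C\varepsilon\|U\|_\eta$.

Thus $\|U\|_\eta\le C\varepsilon$ for every $x_0$, and so $\|U\|_{H^m(P)}\le C\varepsilon$ for every cell. This gives $\|u\|_\infty\le C\varepsilon$ and, by (A.12), $\|\bar D_h\|_\infty\le Ch\varepsilon$. Finally, $d(\mu-N)=Vu\,dt-dM$, so
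$$\|D-\bar D_h\|_\infty\le Ch\|u\|_\infty+\varpi(h)\le Ch\varepsilon.\qquad∎$$

### A.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take $N=N_n$ and $W=S_n$. Then $M(I)$ is the average of the i.i.d. variables
$$\Delta_i1\{Y_i\in I\}-\int_I1\{Y_i\ge t\}e^{g_0(t)}dt.$$
These are bounded, have mean zero, and have variance at most $C|I|$. Apply Bernstein's inequality and the Borel–Cantelli lemma to the $O(n^2)$ intervals with endpoints in $\{j/n\}$. The result extends to all intervals, because $N_n$ is positive and $S_ne^{g_0}$ is bounded. Almost surely for large $n$, we obtain
$$\varpi(h)\le C\{(h\log n/n)^{1/2}+\log n/n\}\quad\text{for all }0<h\le1.\tag{A.18}$$

Also, $S_n(1)\ge S(1)/2$ for large $n$. Hence the assumptions of Proposition 2 hold with a fixed $\kappa$ and $\ell=C_1\log n/n$, for a large constant $C_1$. Use part (a) when $h<\ell$, and part (b) when $h\ge\ell$. This bounds $\|D\|_\infty$ by the expression in the theorem. To finish, integrate by parts in
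$$\hat\Lambda_\lambda(t)-\Lambda_{NA}(t)=\int_{[0,t]}S_n^{-1}dD,$$
using that $1/S_n$ is monotone and bounded by $2/S(1)$. ∎

*Proof of Theorem 4.* Part (i) follows from Theorem 3, because $h_n\log n\to0$ and $\omega(h_n)\to0$.

For (ii), choose $n_k\uparrow\infty$ such that $\delta_k=h_{n_k}$ satisfies $\delta_k\le16^{-k}$ and $n_k\delta_k^{2m+1}\ge16^k$. With $\chi$ as in Section A.5, the functions $f_k(t)=\chi\{(t-2^{-k})/\delta_k\}$ have disjoint supports. Define
$$g_0=\sum_{k\ge1}2^{-k}\delta_k^{m-1/2}f_k.$$
The series converges in $\mathcal H^m$. For $n=n_k$ and $h=\delta_k$,
$$\lambda J(g_0,f_k)=J(\chi)\epsilon_k,\qquad\epsilon_k:=2^{-k}h^{m+1/2}\ge2^k\max(n^{-1/2},h^{2m}).$$

With $u=\hat g_\lambda-g_0$, we have $J(g_0,f_k)=J(\hat g_\lambda,f_k)-J(u,f_k)$. By (A.1),
$$\lambda|J(\hat g_\lambda,f_k)|=\Big|\int f_kS_n\,d(\Lambda_{NA}-\hat\Lambda_\lambda)\Big|\le C\|\hat\Lambda_\lambda-\Lambda_{NA}\|_\infty.$$

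Next, $\lambda J(u,f_k)=(-1)^m\int u(t)\chi^{(2m)}\{(t-2^{-k})/h\}dt$. Since $u$ is bounded, $u=e^{-g_0}(e^{\hat g_\lambda}-e^{g_0})+O(u^2)$. The functions $e^{-g_0}\chi^{(2m)}\{(\cdot-2^{-k})/h\}$ have uniformly bounded variation, so
$$\lambda|J(u,f_k)|\le C\|\hat\Lambda_\lambda-\Lambda_0\|_\infty+Ch\|u\|_\infty^2.$$
Proposition 2(b) and (A.18) give $h\|u\|_\infty^2\le C(\log n/n+h^{2m})$. Together with (2.1), these bounds yield
$$J(\chi)\epsilon_k\le C\|\hat\Lambda_\lambda-\Lambda_0\|_\infty+o_p(\epsilon_k).$$
Since $\sqrt{n_k}\,\epsilon_k\ge2^k$, part (ii) follows. ∎

### A.7 Proof of Theorem 5

For $|\gamma|\le S(1)/4$, put
$$\Psi(\gamma)=\max_{g\in\mathcal H^m}\Big\{l_{n,\lambda}(g)-\gamma\int_0^te^g\Big\}.$$
This is problem (4.1) with $W=S_n+\gamma1_{[0,t]}$, and $W\ge S(1)/4$ for large $n$. Denote its maximizer by $g_\gamma$, and put $\vartheta(\gamma)=\int_0^te^{g_\gamma}$.

For fixed $n$, $\lambda$, and $t$, Lemma A1 bounds $g_\gamma$ in $\mathcal H^m$, uniformly in $\gamma$. If $\gamma_k\to\gamma$, every weak limit point of $g_{\gamma_k}$ maximizes the limiting problem, and so equals $g_\gamma$. By compact embedding, $\vartheta$ is continuous. Moreover, $\Psi$ is convex with subgradient $-\vartheta$, so
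$$\Psi(0)-\Psi(\gamma)=\int_0^\gamma\vartheta(x)\,dx.\tag{A.19}$$

The change of weight increases $\varpi(h)$ by at most $C|\gamma|h$. The proof of Theorem 3 therefore gives
$$\vartheta(\gamma)=\int_{[0,t]}\frac{dN_n}{S_n+\gamma}+O(\epsilon_n+|\gamma|h_n),$$
where $\epsilon_n=o(n^{-1/2})$ is deterministic. This remainder, and those below, are uniform in $\gamma$, $t\in[\tau_0,1]$, and $h\le h_n$. With $Z_n=\Lambda_{NA}-\Lambda_0$, expansion in $\gamma$ yields
$$\vartheta(\gamma)-\Lambda_0(t)=Z_n(t)-\gamma v_n(t)+O(\epsilon_n+|\gamma|h_n+\gamma^2).\tag{A.20}$$

Let $\Gamma=4(\|Z_n\|_\infty+n^{-1/2})/v(\tau_0)$, which is $O_p(n^{-1/2})$ by (2.1). With probability tending to one, the left side of (A.20) has opposite signs at $\pm\Gamma$, for all $t$ and $h$. It then has a zero $\gamma^*\in[-\Gamma,\Gamma]$, and
$$\gamma^*=Z_n(t)/v_n(t)+o_p(n^{-1/2}).$$

The function $g_{\gamma^*}$ satisfies the null constraint and maximizes the Lagrangian. The constrained maximum is therefore $\Psi(\gamma^*)+\gamma^*\Lambda_0(t)$. By (A.19) and (A.20),
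$$-\mathrm{LRT}_{n,\lambda}(t,p_t)=\int_0^{\gamma^*}\{\vartheta(x)-\Lambda_0(t)\}\,dx=\frac{Z_n(t)^2}{2v_n(t)}+o_p(n^{-1}).$$
This proves the uniform expansion, and the $\chi_1^2$ limit follows from (2.1). ∎
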